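# Privacy Amplification by Teacher Ensembles and the Number of Teachers That Fair Aggregation Needs

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy voting in the Private Aggregation of Teacher Ensembles (PATE) harms some individuals more than others, and its noise grows with the number $m$ of individuals being labeled. This paper asks how many teachers are needed to release the soft label of *every* individual with small error.

The main result is a privacy amplification theorem. Suppose each of $k$ teachers is $\epsilon_0$-differentially private, where $\epsilon_0$ may be very large. At any fixed accuracy, and once $k$ exceeds a polylogarithm of $m$, all their expected soft labels can be released with pure privacy loss $\tilde O(\epsilon_0/k)$, or with concentrated privacy parameter $\tilde O(\epsilon_0/k^2)$. The dependence on $m$ is polylogarithmic.

Under pure privacy and for worst-case datasets, this determines the necessary ensemble size for every learning algorithm, up to polylogarithmic factors and any fixed slack in accuracy. Under concentrated privacy, $\tilde O(\sqrt d)$ teachers suffice for any learner on $d$-bit records. The aggregator needs each teacher's full output distribution and may take exponential time. For black-box learners under pure label privacy, the paper also bounds the tradeoff between teachers and retrainings from both sides.

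## 1 Introduction

Models that inform decisions about people are often trained on sensitive records. Differential privacy [1] protects those records, but its cost in accuracy is not shared evenly [2].

Tran, Dinh, Beiter and Fioretto [3] studied this effect in PATE [4], where teachers trained on disjoint shards label a public dataset by a noisy vote. They traced it to the labels that the noise flips, showed that larger ensembles flip fewer, and proposed releasing soft labels. They also noted that a larger ensemble leaves each teacher less data, and left this tradeoff open.

The tradeoff is severe. Gaussian voting needs about $\sqrt m$ teachers to label $m$ individuals accurately, so each teacher sees only a $1/\sqrt m$ share of the data. *How small can the ensemble be if no individual may lose much from privacy?*

This paper reduces the question to one about a single teacher. Its contributions are the following.

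1. It shows that $k$ teachers divide a pure privacy loss $\epsilon_0$ by $k$, up to a factor $\mathrm{polylog}(m/\alpha)/\alpha^2$, while all expected soft labels are preserved within $\alpha$. Under concentrated privacy, $\sqrt{\epsilon_0}$ replaces $\epsilon_0$ (Theorem 1).
2. It characterizes the worst-case ensemble size under pure privacy for every learner, up to a factor of the same form and a slack in accuracy (Theorem 2).
3. It bounds the number of teachers that a black-box aggregator needs in terms of its retraining budget, under pure label privacy (Theorem 3).
4. It gives a property of the private data under which a small ensemble suffices, on any record space (Theorem 4).

## 2 Related Work

Tran et al. [3] and Tran and Fioretto [5] bound the disparate impact of Gaussian voting. Bassily, Thakkar and Thakurta [6] spend privacy mainly on queries where the teachers disagree. Yan [7] obtains polylogarithmic dependence on the number of queries when predicting a concept from a VC class. Jiang, Zhang and Joshi [8] optimize one majority vote of private teachers. Linder et al. [9] and Afzali, Ashtiani and Smith [10] study private evaluation of general black-box functions.

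The standard amplification theorems are weak when $\epsilon_0$ is large. Subsampling at rate $1/k$ gives privacy loss $\ln(1+(e^{\epsilon_0}-1)/k)$ [11], and shuffling likewise needs $k$ exponential in $\epsilon_0$ [12]. Theorem 1 needs $k$ proportional to $\epsilon_0$ or $\sqrt{\epsilon_0}$. In exchange, it preserves $m$ expectations rather than the whole output distribution.

The closest work is on linear query release. Treating a shard of $s$ records, each of $d$ bits, as one large record gives $\tilde O(\sqrt{sd})$ teachers under approximate privacy by Hardt and Rothblum [13]. It gives $\tilde O(sd)$ under pure privacy by Fitzsimons [14] or Zou [15]. Corollary 1 replaces $sd$ by $d+\log s$.

Several ingredients are borrowed:

- Adding Gaussian noise and then fitting by least squares is the projection mechanism [16].
- Geometrically shrinking noise appears in private convex optimization [17].
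- The pure release rule is an exponential mechanism [18], shaped like the likelihood envelope of [14].
- The passage from average to worst-case error is a form of boosting for queries [19]. It uses an analogue of the Mazur map, as in nearest-neighbor search [20].
- The lower bounds use packing [21] and fingerprinting [22].

The new step is to iterate the fit against a *private* penalty whose weight shrinks with the noise.

## 3 Preliminaries: Differential Privacy

A mechanism is $\epsilon$-differentially private ($\epsilon$-DP, or *pure* DP) if the probability of each event changes by a factor of at most $e^\epsilon$ between adjacent inputs. It satisfies $\rho$-concentrated privacy ($\rho$-zCDP) if the Rényi divergence of each order $q>1$ between adjacent inputs is at most $q\rho$. This is the form of guarantee that Gaussian voting has in [3].

Both parameters add under adaptive composition. Adding $\mathcal N(0,\sigma^2\mathrm{Id})$ to a vector of Euclidean sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-zCDP. Finally, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP [23].

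Throughout, $\|\cdot\|$ is the Euclidean norm and $c$ is a sufficiently large universal constant.

## 4 Problem Settings and Goals

Records lie in $\mathcal Z=\mathcal X\times[C]$, with $C\ge2$. The private dataset $D=(S_1,\dots,S_k)$ consists of $k$ shards of $s$ records. The public dataset $\bar D$ contains $m$ individuals. Put $M=mC$.

A *profile* assigns a probability vector over the classes to each individual. Profiles form a set $\mathcal P\subset[0,1]^M$, whose vertices are the *labelings* of $\bar D$.

A *learner* is any map $v:\mathcal Z^s\to\mathcal P$, giving the votes of a teacher trained on a shard. It is *hard* if it always returns a labeling. The non-private soft labels are
$$a(D)=\frac1k\sum_{b=1}^k v(S_b).$$
An *aggregator* maps $D$ to a random profile $\tilde a$. It may inspect the shards as well as the votes.

### Privacy

Shards or datasets are adjacent if they differ by replacing one record. Under *label privacy*, only the label of that record changes. Unless a statement specifies one notion, it holds for both.

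### Fairness

Following [3], harm is measured by excessive risk. Consider a student that predicts according to the released soft labels. If individual $x$ has loss vector $\ell_x\in[0,1]^C$, then
$$R(x)=\mathbb E\,\langle \tilde a(x)-a(x),\ell_x\rangle .$$
The excessive risk of a group is the average over its members.

**Definition 1.** An aggregator is *$\alpha$-fair* if $\mathbb E\|\tilde a-a(D)\|_\infty\le\alpha$ for every $D$.

An $\alpha$-fair aggregator has $|R|\le C\alpha$ for every individual and every group, however small, without using protected attributes. Moreover, whenever $\|\tilde a-a(D)\|_\infty\le\alpha$, no plurality label with margin above $2\alpha$ is flipped.

The goal is to find $k_v(\epsilon,\alpha)$, the least $k$ for which the learner $v$ admits an $\epsilon$-DP, $\alpha$-fair aggregator.

## 5 Ensemble Analysis: Roadmap

Section 6 studies the ensemble size, the learner and the retraining budget. Section 7 studies the private data. Section 8 describes the aggregator behind all the upper bounds. Proofs are in the appendices. The analysis rests on one definition.

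**Definition 2 (Surrogate).** A *surrogate* $W$ is a randomized map from shards to labelings. Its *bias* at $S$ is $\|\mathbb E\,W(S)-v(S)\|_\infty$. The *privacy price* $\epsilon_v(\alpha)$ is the infimum of the $\epsilon_0$ for which some $\epsilon_0$-DP surrogate has bias at most $\alpha$ at every shard.

A surrogate only has to be right on average, and its privacy loss may be too large to offer any protection by itself.

## 6 Algorithm's Parameters

### 6.1 The impact of the ensemble size

**Theorem 1 (Amplification).** *Let $W$ be an $\epsilon_0$-DP surrogate, let $\alpha,\beta\in(0,\frac12]$, and put $\Lambda=\ln\frac{M}{\alpha\beta}$. If $k\ge c\Lambda^2/\alpha^2$, there are two aggregators that satisfy, on every dataset,*
$$\Pr\Big[\big\|\tilde a-\tfrac1k\textstyle\sum_b\mathbb E\,W(S_b)\big\|_\infty>\alpha\Big]\le\beta .$$
*The first is $\epsilon$-DP and the second is $\rho$-zCDP, where*
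$$\epsilon=\frac{c\Lambda^6}{\alpha^2}\cdot\frac{\epsilon_0}{k},\qquad \sqrt\rho=\frac{c\Lambda^5}{\alpha^2}\cdot\frac{\sqrt{\epsilon_0}}{k}.$$
*Both depend on the data only through the distributions of $W(S_1),\dots,W(S_k)$.*

The proof combines iterated denoising with boosting. It assumes nothing about the record space, the shard size or agreement among teachers. Under pure privacy, the theorem has a converse for each individual learner.

**Theorem 2 (Ensemble size).** *For every learner $v$, all $\epsilon,\alpha>0$ and all $\gamma\in(0,\frac12]$,*
$$k_v(\epsilon,\alpha)\ge\frac{\epsilon_v(\alpha)}{\epsilon},\qquad 
k_v(\epsilon,\alpha+\gamma)\le\frac{c\ln^6(M/\gamma)}{\gamma^2}\Big(1+\frac{\epsilon_v(\alpha)}{\epsilon}\Big).$$
*The lower bound holds even if fairness is weakened to $|R(x)|\le\alpha$ for all datasets, individuals and loss vectors.*

Thus, for fixed $\gamma$ and up to polylogarithmic factors, the learner and the public set affect the necessary ensemble size only through the privacy price of one teacher.

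### 6.2 The impact of the learner

**Proposition 1.** *Let $\alpha\in(0,1)$.*

*(a) If $\mathcal Z$ is finite, every learner has $\epsilon_v(\alpha)\le\ln(s|\mathcal Z|/\alpha)$.*

*(b) Under label privacy, every learner has $\epsilon_v(\alpha)\le\ln(sC/\alpha)$.*

*(c) Suppose all features lie in the ball of radius $B$ in $\mathbb R^d$. Let $v$ minimize the average binary logistic loss plus $\lambda\|\theta\|^2$ and vote with its predicted probabilities. Then $\epsilon_v(\alpha)\le \sqrt{d+1}\,B^2/(4\alpha\lambda s)$.*

Part (c) involves regularization and input norms, the factors that [3] identified for the student. Parts (a) and (b) need no structure in the learner.

**Corollary 1.** *Let $|\mathcal Z|\le2^d$, $\alpha\le\frac12$ and $\epsilon,\rho\le1$. Every learner admits an $\alpha$-fair aggregator that is $\rho$-zCDP if*
$$k\ge \frac{c\ln^5(M/\alpha)}{\alpha^2}\sqrt{\frac{d+\ln(s/\alpha)}{\rho}},$$
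*and one that is $\epsilon$-DP if $k\ge c\ln^6(M/\alpha)\,(d+\ln(s/\alpha))/(\epsilon\alpha^2)$. Under label privacy, the same holds on any feature space with $d=\log_2C$.*

The exponents of $d$ cannot be improved. Already for $s=1$, the problem includes releasing the means of $d$ binary attributes [21, 22, 23].

### 6.3 The impact of the retraining budget

Here labels are binary, learners are hard, and privacy is pure label privacy with $\epsilon\le1$. A *black-box aggregator* accesses $v$ only by evaluating it on at most $Q$ shards of its choice. It must be $\epsilon$-DP and $\frac1{12}$-fair for every such learner. It *explores deterministically* if each chosen shard is determined by the data and the earlier answers.

**Theorem 3.** *Let $r\ge1$ be an integer, and let $\mathcal X$ have at least $ks$ points.*

*(a) If $k\ge c\ln^6(2m)\,(m/r+\ln(2s))/\epsilon$, there is a black-box aggregator that explores deterministically with $Q\le k(2s)^{r-1}$.*

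*(b) Any black-box aggregator that explores deterministically with $Q<\binom sr$ needs $k\ge(m-1)\ln2/(\epsilon r)$.*

*(c) Any black-box aggregator with $\ln(mQ)\le r\le s/8$ needs $k\ge\frac1{54}\sqrt{m/r}$.*

Parts (a) and (b) show that about $m/(\epsilon r)$ teachers go with a deterministic budget exponential in $r$. Part (c) shows that, on large shards, a polynomial budget cannot improve much on $\sqrt m$, even with random exploration. In this setting the $\sqrt m$ barrier is a limit on computation, since Corollary 1 removes it when retraining is unrestricted.

## 7 Teachers' Data Properties

The privacy price is a worst case over shards. Accuracy, however, only needs a small bias at the shards actually observed.

**Definition 3 (Instability).** For a hard learner, let $N_r(S)$ be the number of distinct labelings $v(S')$ with $S'$ within $r$ edits of $S$. The *instability* of $S$ is $\kappa(S)=\sup_{r\ge1}\frac1r\ln N_r(S)$.

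**Theorem 4.** *Fix a hard learner and $\kappa\ge0$, and let $\alpha,\beta,k$ be as in Theorem 1. There are aggregators that have the privacy guarantees of Theorem 1 on all datasets, with $\epsilon_0=2\kappa+2\ln(2/\alpha)$. If at most a fraction $\varphi$ of the shards have instability above $\kappa$, they satisfy*
$$\Pr\big[\|\tilde a-a(D)\|_\infty>2\alpha+\varphi\big]\le\beta .$$

Instability counts how many different teachers a few edits can produce. It does not measure how far apart they are, and one edit is allowed to change every vote.

## 8 Mitigation Solution

### Average error

The first procedure takes distributions $W=(W_1,\dots,W_k)$ on a finite subset of the unit ball of $\mathbb R^M$. Let $P=(P_1,\dots,P_k)$ range over tuples of distributions with $\operatorname{supp}P_b\subseteq\operatorname{supp}W_b$. Write $u(P_b)$ for the mean of $P_b$, and
$$\bar u(P)=\frac1k\sum_bu(P_b),\qquad I(P)=\frac1k\sum_b\mathrm{KL}(P_b\|W_b).$$

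**Procedure Denoise.** Set $L=\lceil\log_2(10\sqrt M)\rceil$, $\tau=(70L)^{-2}$, $\sigma_t=2^{-t}$, $\mu_t=\sigma_t^2/\tau$ and $y_0=0$. For $t=0,\dots,L-1$:

1. Find the minimizer $P^t$ of
$$F_t(P)=\tfrac12\|\bar u(P)-y_t\|^2+\frac{\tau}{2k}\sum_b\|u(P_b)\|^2+\mu_tI(P),$$
and put $o_t=\bar u(P^t)$.
2. Release $y_{t+1}$ by one of two rules.
   - *Gaussian rule:* $y_{t+1}\sim\mathcal N(o_t,\sigma_{t+1}^2\mathrm{Id})$.
   - *Pure rule:* $y_{t+1}$ has density proportional to
$$\exp\Big(-\sigma_{t+1}^{-2}\min_P\big[\tfrac12\|y-\bar u(P)\|^2+2F_t(P)\big]\Big).$$

Return $y_L$.

Early releases are far too noisy to use directly. They still locate the target among the means obtainable by mildly reweighting the teachers. Each new fit relies more on the last release and less on the data, which halves its sensitivity bound. The next release can therefore use half the noise at the same privacy cost.

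**Proposition 2.** *Under either rule, $\mathbb E\|y_L-\bar u(W)\|^2\le\frac1{25}$.*

### Error for every individual

For $x\in\mathbb R^M$, define
$$\Phi(x)=\sum_i\cosh x_i,\qquad \Psi_i(x)=\frac{\sqrt2\,\sinh(x_i/2)}{\sqrt{\Phi(x)}}.$$
Since $\Psi_i(x)^2=(\cosh x_i-1)/\Phi(x)$, the vector $\Psi(x)$ lies in the unit ball. It has the signs of $x$ and concentrates on the largest coordinates. Applied to an error vector, it singles out the worst-served individuals.

**Procedure Aggregate.** Set $J=\lceil\log_2(2/\alpha)\rceil$, $A=\ln(14MJ/\beta)$ and $w=0$. In each stage $j=1,\dots,J$, set $\eta=2^jA$ and $g=\lceil50\eta^2\rceil$, and repeat the following $\lceil7A\rceil$ times.

1. Draw $\lfloor k/g\rfloor$ disjoint committees of $g$ shards uniformly at random.
2. For each committee $G$, form the distribution of $\Psi\big(\eta(\frac1g\sum_{b\in G}W(S_b)-w)\big)$, where the surrogates run independently.
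3. Run Denoise on these distributions to obtain $y$.
4. Add $\frac{\ln2}{\eta}\operatorname{sign}(y)$ to $w$, with $\operatorname{sign}(0)=1$.

Return a profile nearest to $w$ in $\|\cdot\|_\infty$. The two release rules give the two aggregators of Theorem 1.

## 9 Discussion

The guarantees concern the released labels, and hence any student that reproduces them. A student of limited capacity may redistribute errors, and any bias of the non-private ensemble remains.

The constants and logarithmic powers are large, and no claim of practicality is made. The characterization in Theorem 2 covers pure privacy and worst-case datasets. Under concentrated privacy, the exponent in $\sqrt{\epsilon_0}$ is optimal in the worst case, but a characterization for each learner remains open. So does amplification from surrogates that are only approximately private.

## 10 Conclusions

This paper asked how many teachers are needed to keep the cost of privacy small for everyone. Under pure privacy, at fixed accuracy slack and up to polylogarithmic factors, the worst-case answer is the privacy price of one teacher divided by the target privacy loss. Whenever that price is small, few teachers can serve a very large public dataset, given enough computation.

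## A Privacy Analysis

The function $F_t$ is continuous and strictly convex on a compact convex set, so $P^t$ exists and is unique. It is a quadratic plus a convex function. Comparing $P^t$ with $P^t+\theta(P-P^t)$ and letting $\theta\downarrow0$ gives
$$\Gamma_t(P):=F_t(P)-F_t(P^t)\ \ge\ \tfrac12\|\bar u(P)-o_t\|^2+\frac\tau{2k}\sum_b\|u(P_b)-u(P_b^t)\|^2. \tag{1}$$

Call two inputs $W,W'$ of Denoise adjacent if they differ only at one index $b$, and $e^{-\epsilon_0}W_b\le W_b'\le e^{\epsilon_0}W_b$.

**Lemma 1.** *Denoise is $16L\epsilon_0/(\tau k)$-DP under the pure rule and $4L\epsilon_0/(\tau k)^2$-zCDP under the Gaussian rule.*

*Proof.* Fix $y_t$. Adjacent inputs have the same supports, and their objectives satisfy
$$|F_t(P)-F_t'(P)|\le\mu_t\epsilon_0/k\quad\text{for all }P. \tag{2}$$

Under the pure rule, the exponent changes by at most $2\mu_t\epsilon_0/(k\sigma_{t+1}^2)=8\epsilon_0/(\tau k)$. The logarithm of the normalizing constant changes by at most the same amount. Each release is therefore $16\epsilon_0/(\tau k)$-DP.

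For the Gaussian rule, let $P,P'$ be the two minimizers and $o,o'$ their overall means. Put $\delta_i=u(P_i)-u(P_i')$. Adding (1) for the two objectives and using (2) gives
$$\|\delta_b\|^2\le2\mu_t\epsilon_0/\tau .$$

For $i\ne b$, the convex function $K_i(P_i)=\frac\tau2\|u(P_i)\|^2+\mu_t\mathrm{KL}(P_i\|W_i)$ is common to both objectives. Moving $P_i$ toward $P_i'$ cannot decrease $F_t$, and symmetrically for $F_t'$. Hence
$$-\langle o-y_t,\delta_i\rangle+K_i(P_i')-K_i(P_i)\ge0,$$
$$\langle o'-y_t,\delta_i\rangle+K_i(P_i)-K_i(P_i')\ge0 .$$
Their sum says that $\langle o-o',\delta_i\rangle\le0$. Therefore
$$\|o-o'\|^2=\frac1k\sum_i\langle o-o',\delta_i\rangle\le\frac1k\|o-o'\|\,\|\delta_b\| .$$
So $\|o-o'\|^2\le2\sigma_t^2\epsilon_0/(\tau k)^2$, and each release is $4\epsilon_0/(\tau k)^2$-zCDP. Composing $L$ releases proves both claims. ∎

**Privacy in Theorem 1.** Both $L$ and $A$ are $O(\Lambda)$, and stage $j$ has $g=O(4^j\Lambda^2)$. Since $2^J\le4/\alpha$, the assumption on $k$ ensures $k\ge g$. There are thus at least $k/(2g)$ committees.

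Fix $w$, which is a function of earlier releases, and the committees, which do not depend on the data. An edit affects at most one committee. That committee's distribution is a post-processing of independent surrogates, so it changes by a factor of at most $e^{\epsilon_0}$.

By Lemma 1, one call in stage $j$ has pure privacy loss $O(4^j\Lambda^5\epsilon_0/k)$, or concentrated parameter $O(16^j\Lambda^9\epsilon_0/k^2)$. Each stage makes $O(\Lambda)$ calls. Summing over $j\le J$ gives
$$\epsilon=O\Big(\frac{\Lambda^6\epsilon_0}{\alpha^2k}\Big),\qquad\rho=O\Big(\frac{\Lambda^{10}\epsilon_0}{\alpha^4k^2}\Big).\qquad∎$$

## B Missing Proofs

### B.1 Proof of Proposition 2

Three standard facts are used.

- *Gibbs' variational formula:* $\max_{P_b}[\mathbb E_{P_b}h-\mathrm{KL}(P_b\|W_b)]=\ln\mathbb E_{W_b}e^h$.
- *Hoeffding's lemma:* if $X$ lies in an interval of length $l$, then $\ln\mathbb Ee^{X-\mathbb EX}\le l^2/8$.
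- *Talagrand's inequality* [24]: a random vector $z$ with law $\nu$ can be coupled with $Z\sim\mathcal N(0,\mathrm{Id})$ so that $\mathbb E\|z-Z\|^2\le2\,\mathrm{KL}(\nu\|\mathcal N(0,\mathrm{Id}))$.

**Lemma 2.** *For $Z\sim\mathcal N(0,\mathrm{Id})$, a fixed vector $o$ and $\sigma,\theta>0$,*
$$\mathbb E\max_P\big[\sigma\langle Z,\bar u(P)-o\rangle-\theta I(P)\big]\le\frac{\sigma^2}{2\theta}.$$

*Proof.* The term $\langle Z,o\rangle$ has mean zero. By Gibbs' formula, the left side equals
$$\frac\theta k\sum_b\mathbb E_Z\ln\mathbb E_{U\sim W_b}e^{\sigma\langle Z,U\rangle/\theta}.$$
Move $\mathbb E_Z$ inside the logarithm by Jensen's inequality. Since $\|U\|\le1$, each summand is at most $\sigma^2/(2\theta^2)$. ∎

The analysis tracks the quantity
$$H_t=\max_P\big[\tfrac{\mu_t}2I(P)-\Gamma_t(P)\big].$$
Taking $P=P^t$ shows that $H_t\ge\frac{\mu_t}2I(P^t)\ge0$. Write $\mathbb E_t$ for expectation given $y_0,\dots,y_t$. In the next two lemmas, $\sigma=\sigma_{t+1}$ and $h=\bar u(P)-o_t$.

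**Lemma 3.** *Given $y_0,\dots,y_t$, the next release can be written as $y_{t+1}=o_t+\sigma Z+\xi$, where $Z\sim\mathcal N(0,\mathrm{Id})$ and $\mathbb E_t\|\xi\|^2\le8\tau+H_t/2$. The vector $\xi$ may depend on $Z$.*

*Proof.* For the Gaussian rule, take $\xi=0$.

For the pure rule, put $z=(y_{t+1}-o_t)/\sigma$. Its density with respect to the standard Gaussian is proportional to $e^{\phi(z)/\sigma^2}$, where
$$\phi(z)=\max_P\big[\sigma\langle z,h\rangle-\tfrac12\|h\|^2-2\Gamma_t(P)\big].$$
We have $0\le\phi(z)\le2\sigma\|z\|$. The normalizing constant is thus at least $1$, and the relative entropy of $z$ is at most $\mathbb E_t\phi(z)/\sigma^2<\infty$. Talagrand's inequality gives $\sigma z=\sigma Z+\xi$ with
$$\mathbb E_t\|\xi\|^2\le2\,\mathbb E_t\phi(z).$$

By (1) and the definition of $H_t$,
$$2\Gamma_t(P)\ge\Gamma_t(P)+\tfrac18\Gamma_t(P)\ge\tfrac12\|h\|^2+\tfrac{\mu_t}{16}I(P)-\tfrac18H_t .$$
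Since $\langle\xi,h\rangle-\|h\|^2\le\|\xi\|^2/4$, it follows that
$$\phi(z)\le\tfrac14\|\xi\|^2+\tfrac18H_t+\max_P\big[\sigma\langle Z,h\rangle-\tfrac{\mu_t}{16}I(P)\big].$$
By Lemma 2, the last term has expectation at most $8\sigma^2/\mu_t=2\tau$. Hence $\mathbb E_t\|\xi\|^2\le\frac12\mathbb E_t\|\xi\|^2+\frac14H_t+4\tau$, which rearranges to the claim. ∎

**Lemma 4.** $\ \mathbb E_t\big[H_{t+1}+\frac12\|o_{t+1}-o_t\|^2\big]\le\frac34H_t+\frac{11}2\tau$.

*Proof.* Define
$$X=\max_P\big[F_{t+1}(P^t)-F_{t+1}(P)+\tfrac{\mu_{t+1}}2I(P)\big]=H_{t+1}+\Gamma_{t+1}(P^t).$$
By (1), $X\ge H_{t+1}+\frac12\|o_{t+1}-o_t\|^2$.

The middle term of $F_{t+1}$ lies in $[0,\tau/2]$. Also $\mu_{t+1}I(P^t)=\frac{\mu_t}4I(P^t)\le H_t/2$. Expanding the square therefore gives
$$F_{t+1}(P^t)-F_{t+1}(P)\le\langle\sigma Z+\xi,h\rangle-\tfrac12\|h\|^2+\tfrac\tau2+\tfrac12H_t-\mu_{t+1}I(P).$$
Using $\langle\xi,h\rangle-\frac12\|h\|^2\le\frac12\|\xi\|^2$, we obtain
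$$X\le\tfrac12\|\xi\|^2+\tfrac\tau2+\tfrac12H_t+\max_P\big[\sigma\langle Z,h\rangle-\tfrac{\mu_{t+1}}2I(P)\big].$$
The last term has expectation at most $\tau$ by Lemma 2. Lemma 3 completes the bound. ∎

To start the recursion, put $f=\bar u(W)$. The same expansion, with $W$ in place of $P^t$, $I(W)=0$ and $y_0=0$, gives
$$H_0+\tfrac12\|o_0-f\|^2\le\tfrac\tau2+\max_P\big[-\langle f,\bar u(P)-f\rangle-\tfrac{\mu_0}2I(P)\big].$$
Because $\langle f,U\rangle\in[-1,1]$, Gibbs' formula and Hoeffding's lemma bound the maximum by $1/\mu_0=\tau$. So $H_0\le\frac32\tau$ and $\|o_0-f\|^2\le3\tau$.

Induction with Lemma 4 yields $\mathbb EH_t\le22\tau$ and $\mathbb E\|o_{t+1}-o_t\|^2\le44\tau$. In the last release, Lemma 3 gives $\mathbb E\|\xi\|^2\le19\tau$. By Minkowski's inequality,
$$\begin{aligned}\big(\mathbb E\|y_L-f\|^2\big)^{1/2}&\le\sqrt{3\tau}+(L-1)\sqrt{44\tau}+\sqrt{19\tau}+2^{-L}\sqrt M\\&\le7L\sqrt\tau+\tfrac1{10}=\tfrac15.\qquad∎\end{aligned}$$

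### B.2 Accuracy in Theorem 1

Put $f=\frac1k\sum_b\mathbb E\,W(S_b)$. Consider one iteration, condition on the current $w$, and let $x=\eta(f-w)$.

*Committees represent the ensemble.* A random committee outputs $\Psi(x+\zeta)$, where
$$\zeta=\eta\Big(\frac1g\sum_{b\in G}W(S_b)-f\Big)$$
has mean zero over the committee and the surrogates. By Maclaurin's inequality, the expected product of $g$ positive numbers sampled without replacement is at most the $g$-th power of their population mean. Applying this to the moment generating functions of the shards, and then Hoeffding's lemma, gives
$$\mathbb Ee^{\pm\zeta_i}\le e^{\eta^2/(8g)}\le e^{1/400}.$$
Since $\mathbb Ee^{\pm\zeta_i/2}\ge1$, it follows that $\mathbb E(e^{\pm\zeta_i/2}-1)^2\le e^{1/400}-1$.

Let $z(x)\in\mathbb R^{2M}$ be the unit vector with entries $z_i^\pm=e^{\pm x_i/2}/\sqrt{2\Phi(x)}$, so that $\Psi_i=z_i^+-z_i^-$. Let $z'$ have entries $z_i^\pm e^{\pm\zeta_i/2}$. Then $z(x+\zeta)=z'/\|z'\|$, which is within $2\|z'-z(x)\|$ of $z(x)$. Hence
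$$\mathbb E\|\Psi(x+\zeta)-\Psi(x)\|^2\le8\,\mathbb E\|z'-z(x)\|^2\le8(e^{1/400}-1)\le\tfrac1{25}.$$
By Jensen's inequality, the mean that Denoise estimates is within $\frac15$ of $\Psi(x)$ in root mean square. With Proposition 2,
$$\mathbb E\|y-\Psi(x)\|^2\le\tfrac4{25}\le\tfrac16. \tag{3}$$

*The potential contracts.* The update replaces $x$ by $x'=x-(\ln2)\operatorname{sign}(y)$. If $x_i\operatorname{sign}(y_i)\ge0$, then
$$\cosh x_i'=\tfrac12\cosh x_i+\tfrac34e^{-|x_i|}\le\tfrac12\cosh x_i+\tfrac34 .$$
Otherwise $|\Psi_i(x)|\le|y_i-\Psi_i(x)|$, and
$$\cosh x_i'\le2\cosh x_i=\tfrac12\cosh x_i+\tfrac32\Phi(x)\Psi_i(x)^2+\tfrac32 .$$
Summing over $i$ and applying (3) gives
$$\mathbb E\,\Phi(x')\le\tfrac34\Phi(x)+\tfrac32M. \tag{4}$$

*Each stage halves the error.* Suppose stage $j$ starts with $\|f-w\|_\infty\le2^{1-j}$, as holds for $j=1$. Initially $\Phi\le Me^{2A}$. Since $(3/4)^{7A}\le e^{-2A}$, iterating (4) gives $\mathbb E\,\Phi\le7M$ at the end of the stage.

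An error above $2^{-j}$ would force $\Phi>e^A/2=7MJ/\beta$. By Markov's inequality, this has probability at most $\beta/J$.

Thus $\|f-w\|_\infty\le2^{-J}\le\alpha/2$ at the end, with probability at least $1-\beta$. Since $f\in\mathcal P$, moving to a nearest profile at most doubles the error. ∎

### B.3 Proof of Theorem 2

Take an $\epsilon$-DP aggregator for $k$ teachers. Define $W(S)$ by running it on $(S,\dots,S)$ and sampling each individual's label from the resulting profile. By group privacy, $W$ is $k\epsilon$-DP.

Since $a(S,\dots,S)=v(S)$, the bias of $W$ is at most $\alpha$. This also follows from the weaker fairness condition, by taking each $\ell_x$ to be a coordinate vector. So $k\epsilon\ge\epsilon_v(\alpha)$.

Conversely, choose a surrogate with bias at most $\alpha$ and $\epsilon_0\le\epsilon_v(\alpha)+\epsilon$. Apply Theorem 1 with accuracy and failure probability both $\gamma/2$. Errors between profiles never exceed $1$, so the expected error is at most $\alpha+\gamma$. The stated number of teachers makes the privacy loss at most $\epsilon$. ∎

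### B.4 Proofs of Proposition 1 and Corollary 1

Each surrogate below ends by sampling labels from a profile.

(a) Independently replace each record, with probability $\alpha/s$, by a uniform element of $\mathcal Z$, and apply $v$. The shard is unchanged with probability at least $1-\alpha$, which bounds the bias. Each value of a perturbed record has probability between $\alpha/(s|\mathcal Z|)$ and $1$, which bounds the privacy loss.

(b) Perturb only the labels in the same way.

(c) Use output perturbation [25]. The objective is $2\lambda$-strongly convex and each loss is $B$-Lipschitz, so one edit moves the minimizer by at most $\Delta=B/(\lambda s)$. Adding noise $z$ with density proportional to $e^{-\epsilon_0\|z\|/\Delta}$ is $\epsilon_0$-DP, and
$$\mathbb E\langle z,x\rangle^2=(d+1)\Delta^2\|x\|^2/\epsilon_0^2 .$$
The sigmoid is $\frac14$-Lipschitz, so the bias is at most $\sqrt{d+1}\,\Delta B/(4\epsilon_0)$.

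Corollary 1 follows from (a), (b) and Theorem 1, with bias, accuracy and failure probability all equal to $\alpha/3$. ∎

### B.5 Proofs of Theorem 4 and Theorem 3(a)

The surrogate is an inverse sensitivity mechanism [26]. For a labeling $U$, let $d_S(U)$ be the least number of edits to $S$ after which $v$ returns $U$, or $\infty$ if no edits do. Let $W(S)$ return $U$ with probability proportional to
$$\exp\big(-(\kappa+\ln(2/\alpha))\,d_S(U)\big).$$
One edit changes each finite $d_S(U)$ by at most $1$. So $W$ is $\epsilon_0$-DP with $\epsilon_0=2\kappa+2\ln(2/\alpha)$.

The labeling $v(S)$ has weight $1$. If $\kappa(S)\le\kappa$, the other labelings have total weight at most $\sum_{i\ge1}(\alpha/2)^i\le\alpha$, so the bias at $S$ is at most $\alpha$. At any other shard it is at most $1$. Theorem 1 now gives Theorem 4.

For Theorem 3(a), replace $d_S$ by $\min\{d_S,r\}$ and take $\kappa=\max\{\ln(2s),(m/r)\ln2\}$. At most $(2s)^i$ labelings have value $i<r$, and at most $2^m\le e^{\kappa r}$ have value $r$. The bias bound therefore holds at every shard.

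The truncated distances are determined by evaluating $v$ within $r-1$ label edits of each shard, which takes at most $k(2s)^{r-1}$ evaluations. Apply Theorem 1 with $\alpha=\beta=\frac1{36}$. ∎

### B.6 Proofs of Theorem 3(b) and 3(c)

Give all $ks$ records distinct features.

(b) Run the aggregator on a dataset $D$ with a constant learner, and let $\nu$ be its output law. Since $Q<\binom sr$, each $S_b$ has a relabeling $S_b'$ at distance $r$ that is never evaluated.

For each labeling $U$, let $v_U$ return $U$ on $S_1',\dots,S_k'$ and agree with the constant learner elsewhere. With $v_U$, the output law on $D$ is still $\nu$.

On $(S_1',\dots,S_k')$, fairness and Markov's inequality put the output at distance less than $\frac12$ from $U$ with probability at least $\frac12$. By group privacy, $\nu$ gives that event probability at least $\frac12e^{-\epsilon kr}$. These $2^m$ events are disjoint, so $\epsilon kr\ge(m-1)\ln2$.

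(c) Label the records uniformly at random. Draw $p$ uniformly from $[-1,1]^m$. Given $p$, draw independent signs $e_{bi}$ with mean $p_i$, for $b\le k$ and $i\le m$. Let $v(S_b)$ be the labeling $e_b$, and let $v$ be constant on all other shards.

Write $f\in[-1,1]^m$ for the rescaled output, $\bar e=\frac1k\sum_be_b$, and $T_b=\langle f,e_b-p\rangle$.

The output is independent of $p$ given the signs and the data. Laplace's rule of succession gives $\mathbb E[p\mid e]=\frac k{k+2}\bar e$. Also $\mathbb E\bar e_i^2\ge\mathbb Ep_i^2=\frac13$, and fairness gives $\mathbb E|f_i-\bar e_i|\le\frac16$. Hence
$$\sum_b\mathbb ET_b=\frac{2k}{k+2}\,\mathbb E\langle f,\bar e\rangle\ge\frac23\cdot\frac m6=\frac m9. \tag{5}$$

Fix $b$. Form $D'$ by flipping $r$ uniformly chosen labels of $S_b$. Form $v'$ by resetting $v(S_b)$ to the constant value, and consider the run on $(D',v')$.

Given everything this run sees, $S_b$ is uniform among $\binom sr\ge8^r$ shards. So it is evaluated with probability at most $Q8^{-r}\le e^{-r}/m$. The output of this run is also independent of $e_b$ given $p$. Hoeffding's inequality therefore gives
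$$\Pr[T_b>2\sqrt{mr}]\le e^{-2r}\le e^{-r}/m .$$

The runs on $(D',v)$ and $(D',v')$ coincide unless $S_b$ is evaluated. By group privacy and $\epsilon\le1$, the original run thus has $\Pr[T_b>2\sqrt{mr}]\le2/m$. Since $T_b\le2m$,
$$\mathbb ET_b\le2\sqrt{mr}+4\le6\sqrt{mr}.$$
Comparing with (5) gives $k\ge\frac1{54}\sqrt{m/r}$. ∎
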